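# A Single Lyapunov Inequality for the Linear Convergence of Network-GIANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network-GIANT is a fully distributed optimization method that combines gradient tracking with local Newton steps. The main theorem of Das, Schenato and Dey states that, below an explicit step size $\bar\eta$, it converges globally at a linear rate given by the spectral radius of a $3\times3$ matrix. We give a short proof, with the same matrix and the same $\bar\eta$. Convergence follows by adding three scalar inequalities, with no analysis of the damped Newton method and no characteristic polynomial. The argument covers every step size $\eta<2(1-\sigma)^2/(5\kappa-1)$, where $\kappa$ is the condition number and $\sigma$ is the contraction factor of the consensus matrix. This range is larger by a factor of order $\kappa^2$ and is optimal for $\kappa=1$. We also show that the one-step matrix inequality behind the original proof is false for the Euclidean optimality gap, but holds with the same matrix for a function-value gap. Finally, we improve the asymptotic rate to $1-\eta$ and remove the assumption on the Hessian approximation error.

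## I. Introduction

In fully distributed optimization, the nodes of a graph minimize the average of their private costs by exchanging vectors with their neighbours. For smooth and strongly convex costs, gradient tracking does this at a linear rate. The analysis of Qu and Li [3] has become a template for such results. It bounds the consensus error, the gradient tracking error and the optimality gap in terms of one another, and then shows that the resulting $3\times3$ matrix is stable.

Several methods add curvature information to gradient tracking. SONATA [4] does so through local surrogate functions. Zhang, Liu, So and Ling [5] allow arbitrary bounded positive definite preconditioners and follow the three-error template with a function-value gap. For the iteration studied here, their theorem requires $\eta\le(1-\sigma^2)^2/(200\kappa^3)$.

Network-GIANT was introduced by Maritan, Sharma, Schenato and Dey [6], who proved semi-global exponential convergence without explicit constants. Das, Schenato and Dey [1, Theorems 1 and 2] stated the global rate $\rho(G(\eta))<1$ for $0<\eta<\bar\eta$, where $\rho$ is the spectral radius and

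$$
G(\eta)=\begin{bmatrix}\sigma+\eta\kappa&\eta/\mu&\eta\kappa\\ 2L+\eta\kappa L&\sigma+\eta\kappa&\eta\kappa L\\ \eta\kappa&\eta/\mu&1-\eta/\kappa\end{bmatrix},\qquad
\bar\eta=\frac{(1-\sigma)^2}{2(2-\sigma)(\kappa+\kappa^3)}. \tag{1}
$$

Their proof imports estimates from [3] and treats the mean iterate as a perturbed damped Newton iteration. It then follows the largest root of the characteristic polynomial as $\eta$ varies. The Newton part uses a Euclidean contraction that does not hold (Section V). A revised version [2] works with function values instead, at the price of a weaker matrix and of $2\kappa^{7/2}$ in place of $\kappa^3$.

This paper avoids the comparison with a centralized method. A step lowers the cost by an amount of order $\eta$ times the squared length of the search direction. The squared disagreement that it creates is of order $\eta^2$ times the same quantity. For small $\eta$ the first pays for the second, so the search direction never has to be bounded in terms of the three errors.

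Two ingredients are borrowed. We read the mean of the local gradients as an inexact oracle in the sense of Devolder, Glineur and Nesterov [7], as was done for first-order distributed methods in [8], [9]. Charging the disagreement to the length of the search direction comes from the analysis of SONATA [4], which is the closest earlier argument. One-step Lyapunov analyses are also known for first-order gradient tracking; see, for example, [10].

### Contributions

- We prove global linear convergence from one scalar inequality (Theorem 1), for a larger range of step sizes than in [1], [2], [5].
- We deduce the main result of [1] with its original constants (Theorem 2). The complete proof consists of Lemmas 1 and 2 and Appendices I and II. For completeness, we also give the correct form of the one-step matrix inequality (Proposition 1), which this proof does not use.
- We replace the asymptotic rate $1-\eta(1-\gamma/\mu)$ of [1, Theorem 4] by the optimal rate $1-\eta$, with no condition on the Hessian approximation error $\gamma$ (Theorem 3).

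## II. Problem Formulation

A network of $N$ nodes seeks the minimizer $x^\star\in\mathbb R^n$ of $f=\frac1N\sum_{i=1}^Nf_i$.

**Assumption 1.** The consensus matrix $W=(w_{ij})$ is doubly stochastic, and $\sigma=\|W-\frac1N\mathbf 1\mathbf 1^T\|_2<1$.

**Assumption 2.** Each $f_i$ is twice differentiable with $\mu I\preceq\nabla^2f_i\preceq LI$, where $\mu>0$. We put $\kappa=L/\mu$.

Both assumptions hold throughout. Bold letters denote tuples $\mathbf a=(a_1,\dots,a_N)$ of vectors in $\mathbb R^n$, and $(W\mathbf a)_i=\sum_jw_{ij}a_j$. We use the inner product $\langle\mathbf a,\mathbf b\rangle=\frac1N\sum_ia_i^Tb_i$ and identify a vector with the constant tuple, which has the same norm. This removes the factors $\sqrt N$ of [1].

Write $\bar a=\frac1N\sum_ia_i$ and $\tilde{\mathbf a}=\Pi\mathbf a=\mathbf a-\bar a$. The matrix $W$ preserves means and fixes constant tuples, and

$$
\|\mathbf a\|^2=\|\bar a\|^2+\|\tilde{\mathbf a}\|^2,\qquad\|W\tilde{\mathbf a}\|\le\sigma\|\tilde{\mathbf a}\|.
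$$

## III. Algorithm Description

Let $\nabla_k=(\nabla f_i(x_i^k))_i$ and $H_i^k=\nabla^2f_i(x_i^k)$. Given $\eta>0$ and any $\mathbf x_0$, Network-GIANT sets $\mathbf s_0=\nabla_0$ and iterates

$$
y_i^k=(H_i^k)^{-1}s_i^k,\qquad\mathbf x_{k+1}=W\mathbf x_k-\eta\mathbf y_k,\qquad\mathbf s_{k+1}=W\mathbf s_k+\nabla_{k+1}-\nabla_k. \tag{2}
$$

Taking means gives $\bar x_{k+1}=\bar x_k-\eta\bar y_k$ and, by induction, $\bar s_k=g_k:=\frac1N\sum_i\nabla f_i(x_i^k)$. Since $\mu I\preceq H_i^k\preceq LI$,

$$
\mu\|\mathbf y_k\|^2\le\langle\mathbf s_k,\mathbf y_k\rangle,\qquad\|g_k\|^2\le\|\mathbf s_k\|^2\le L\langle\mathbf s_k,\mathbf y_k\rangle. \tag{3}
$$

## IV. Convergence Analysis

We measure the consensus error, the gradient tracking error, the optimality gap and the length of the Newton step by

$$
c_k=\|\tilde{\mathbf x}_k\|,\qquad t_k=\frac1L\|\tilde{\mathbf s}_k\|,\qquad E_k=\frac2L\big(f(\bar x_k)-f(x^\star)\big),\qquad u_k=\eta\|\mathbf y_k\|.
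$$

Strong convexity gives $\|\bar x_k-x^\star\|^2\le\kappa E_k$. Within one iteration we drop the index $k$ and write $+$ for $k+1$.

### A. Global Linear Convergence

The first lemma is the usual estimate for gradient tracking [3], [4]. The second is the inexact oracle estimate [7]–[9].

**Lemma 1.** $c_+\le\sigma c+\eta\|\tilde{\mathbf y}\|$ and $t_+\le\sigma t+(1+\sigma)c+u$.

*Proof.* Applying $\Pi$ to (2) gives the first bound, and also $t_+\le\sigma t+\|\mathbf x_+-\mathbf x\|$ because the gradients are $L$-Lipschitz. Finally, $\mathbf x_+-\mathbf x=W\tilde{\mathbf x}-\tilde{\mathbf x}-\eta\mathbf y$. ∎

**Lemma 2.** For every $r\in[0,1]$,

$$
E_+-r^2E\le\frac{1-r^2}{\mu L}\|g\|^2-\frac{2\eta}L\langle g,\mathbf y\rangle+\eta^2\|\bar y\|^2+\Big(1-\frac1\kappa\Big)c^2.
$$

*Proof.* Expand $f_i$ at $x_i$, bounding $f_i(\bar x_+)$ above by smoothness and $f_i(z)$ below by strong convexity. Subtracting and averaging over $i$ gives, for every $z\in\mathbb R^n$,

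$$
\begin{aligned}
f(\bar x_+)-f(z)&\le\langle g,\bar x_+-z\rangle+\frac L2\|\bar x_+-\mathbf x\|^2-\frac\mu2\|z-\mathbf x\|^2\\
&=\Big[\langle g,\bar x-z\rangle-\frac\mu2\|\bar x-z\|^2\Big]-\eta\langle g,\mathbf y\rangle+\frac{L\eta^2}2\|\bar y\|^2+\frac{L-\mu}2c^2.
\end{aligned}
$$

The bracket vanishes for $z=\bar x$ and is at most $\|g\|^2/(2\mu)$ for $z=x^\star$. Add these two cases with weights $r^2$ and $1-r^2$, and multiply by $2/L$. ∎

**Theorem 1.** Let $r\in(\sigma,1]$ satisfy

$$
r^2\ge1-\frac{2\eta}\kappa+\Big(5-\frac1\kappa\Big)\frac{\eta^2}{(r-\sigma)^2}. \tag{4}
$$

Put $\tau=r-\sigma$, $b=2+\sigma-1/\kappa$ and

$$
V_k=E_k+\frac b{r\tau}c_k^2+\frac\tau{2r}t_k^2.
$$

Then $V_{k+1}\le r^2V_k$ for every $k$. Consequently,

$$
c_k\le\sqrt{V_0}\,r^k,\qquad t_k\le\sqrt{2V_0/\tau}\,r^k,\qquad\|\bar x_k-x^\star\|\le\sqrt{\kappa V_0}\,r^k. \tag{5}
$$

Some $r<1$ satisfies (4) whenever $\eta<\eta^\star:=2(1-\sigma)^2/(5\kappa-1)$.

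*Proof.* See Appendix I. ∎

This settles global linear convergence. The matrix (1) enters only to check that the rate stated in [1] is one of the rates allowed by (4).

**Theorem 2.** If $0<\eta<\bar\eta$, then $r=\rho(G(\eta))$ lies in $(\sigma,1)$ and satisfies (4) strictly. Hence, from any initial point, the consensus error, the gradient tracking error and $\|\bar x_k-x^\star\|$ obey (5) with $r=\rho(G(\eta))$.

*Proof.* See Appendix II. ∎

**Remark 1.** For $\eta=(1-\sigma)^2/(5\kappa+1)$ one may take $r^2=1-\eta/\kappa$. Indeed $r\ge1-\eta$, so $(r-\sigma)^2\ge(1-\sigma)^2-2\eta=(5\kappa-1)\eta$. Accuracy $\varepsilon$ is thus reached in $O(\kappa^2(1-\sigma)^{-2}\log(1/\varepsilon))$ iterations. By contrast, $1-\rho(G(\eta))\le\eta/\kappa<(1-\sigma)^2/\kappa^4$ for every $\eta<\bar\eta$.

**Remark 2.** The matrices $H_i^k$ are used only through (3). Theorems 1 and 2 therefore hold for any symmetric Hessian approximations with eigenvalues in $[\mu,L]$.

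In [1, Theorem 1], the rate is derived from the claim that $e_k=(c_k,Lt_k,\|\bar x_k-x^\star\|)^T$ satisfies $e_{k+1}\le G(\eta)e_k$. That claim is false, as Section V shows. It becomes true when the third coordinate is changed.

**Proposition 1.** If $\eta\le1/\kappa$, then $e_k=(c_k,Lt_k,\sqrt{E_k})^T$ satisfies $e_{k+1}\le G(\eta)e_k$ entrywise.

*Proof.* See Appendix III. ∎

**Remark 3.** The revised inequality in [2] uses the gap $\sqrt{\kappa E_k}$ and the third row $(\eta\kappa^{3/2},\ \eta\sqrt\kappa/\mu,\ \sqrt{1-2\eta/\kappa+\eta^2})$. Once its third coordinate is divided by $\sqrt\kappa$, its matrix dominates $G(\eta)$ entrywise. So that inequality follows from Proposition 1, and the corresponding convergence rate follows from Theorem 2.

### B. The Asymptotic Rate

Theorem 4 of [1] states the asymptotic rate $1-\eta(1-\gamma/\mu)$. It assumes Lipschitz Hessians whose arithmetic and harmonic means differ by at most $\gamma<\mu$, and it goes through a mixed linear-quadratic inequality. The next result needs none of these.

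**Theorem 3.** Suppose that each $\nabla^2f_i$ is continuous at $x^\star$ and that

$$
\eta\le\frac{(1-\sigma)^2}{4(2-\sigma)\kappa}. \tag{6}
$$

Then, from any initial point,

$$
\limsup_{k\to\infty}\big(c_k+t_k+\|\bar x_k-x^\star\|\big)^{1/k}\le1-\eta.
$$

*Proof.* See Appendix IV. ∎

**Remark 4.** Condition (6) covers all $\eta<\bar\eta$, as well as the local step size range of [1, Theorem 5]. The rate is optimal: for quadratic costs with a common Hessian, $\bar x_{k+1}-x^\star=(1-\eta)(\bar x_k-x^\star)$.

## V. Numerical Examples

Both examples have two nodes and can be checked by hand.

### Growth of the Euclidean optimality gap

Let $f_i(x)=\frac12x^TH_ix+v^Tx$ on $\mathbb R^2$, with

$$
H_1=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad H_2=\begin{bmatrix}2&7\\7&35\end{bmatrix},\qquad v=\begin{bmatrix}2\\4\end{bmatrix}.
$$

Then $x^\star=(-1,0)^T$. Start both nodes at the origin, so that $c_0=t_0=0$ and $\|\bar x_0-x^\star\|=1$. The third row of the inequality in [1, Theorem 1] would give $\|\bar x_1-x^\star\|\le1-\eta/\kappa$.

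However, $H_1^{-1}v=(-2,6)^T$ and $H_2^{-1}v=(2,-2/7)^T$. Hence $\bar x_1-x^\star=(1,-20\eta/7)^T$, whose norm exceeds $1$ for every $\eta>0$. The step that fails in [1] treats a product of two positive definite matrices as symmetric.

### Sharpness of the step size bound

Let $f_1(x)=f_2(x)=x^2/2$ on $\mathbb R$, so that $\kappa=1$, and let $W$ have off-diagonal entries $(1+\sigma)/2$. The differences $d=x_1-x_2$ and $e=s_1-s_2$ satisfy

$$
d_+=-\sigma d-\eta e,\qquad e_+=-\sigma e+d_+-d.
$$

This is the familiar modal recursion of gradient tracking, with characteristic polynomial $(\lambda+\sigma)^2+\eta(\lambda-1)$. It has a root $\lambda\le-1$ once $\eta\ge(1-\sigma)^2/2=\eta^\star$. An initial state $d_0=e_0\ne0$ is not an eigenvector, so its orbit then does not tend to zero. Thus $\eta^\star$ is the exact worst-case threshold for $\kappa=1$ and every $\sigma$.

## VI. Conclusions

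Global linear convergence of Network-GIANT follows from one balance between descent and disagreement. This balance recovers the rate $\rho(G(\eta))$ of [1] and allows step sizes of order $(1-\sigma)^2/\kappa$. Under (6), the asymptotic rate is at most $1-\eta$, however much the local Hessians differ. We do not know the exact stability threshold for $\kappa>1$.

## Appendix I: Proof of Theorem 1

For $\alpha\ge0$, the Cauchy–Schwarz inequality gives

$$
(\alpha p+q)^2\le(\alpha+\tau)(\alpha p^2+q^2/\tau). \tag{7}
$$

With $\alpha=\sigma=r-\tau$, this shows that

$$
0\le p_+\le\sigma p+q\quad\Longrightarrow\quad\frac{p_+^2-r^2p^2}{r\tau}\le\frac{q^2}{\tau^2}-p^2. \tag{8}
$$

**Consensus error.** By Lemma 1 and (8),

$$
\frac b{r\tau}(c_+^2-r^2c^2)\le\frac{b\eta^2}{\tau^2}\|\tilde{\mathbf y}\|^2-bc^2. \tag{9}
$$

**Gradient tracking error.** By (7) with $\alpha=1+\sigma$, we have $((1+\sigma)c+u)^2\le2(1+\sigma)c^2+2u^2/\tau$. So Lemma 1 and (8) give

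$$
\frac\tau{2r}(t_+^2-r^2t^2)\le(1+\sigma)c^2+\frac{u^2}\tau-\frac{\tau^2}2t^2. \tag{10}
$$

**Optimality gap.** Since $g=\mathbf s-\tilde{\mathbf s}$, we have $\langle g,\mathbf y\rangle\ge\langle\mathbf s,\mathbf y\rangle-Lt\|\mathbf y\|$. Together with $\|g\|^2\le L\langle\mathbf s,\mathbf y\rangle$, this bounds the first two terms of Lemma 2 by

$$
-\Big(r^2-1+\frac{2\eta}\kappa\Big)\frac{\langle\mathbf s,\mathbf y\rangle}\mu+2tu.
$$

Using (4) and $\langle\mathbf s,\mathbf y\rangle\ge\mu\|\mathbf y\|^2$, we obtain

$$
E_+-r^2E\le-\Big(5-\frac1\kappa\Big)\frac{u^2}{\tau^2}+2tu+\eta^2\|\bar y\|^2+\Big(1-\frac1\kappa\Big)c^2. \tag{11}
$$

**The sum.** Add (9), (10) and (11). The terms in $c^2$ cancel by the choice of $b$. The terms in $t$ give $2tu-\tau^2t^2/2\le2u^2/\tau^2$. The terms in $\bar y$ and $\tilde{\mathbf y}$ total at most $bu^2/\tau^2$, because $b\ge1\ge\tau^2$. Therefore

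$$
V_+-r^2V\le\Big(2+b+\tau-5+\frac1\kappa\Big)\frac{u^2}{\tau^2}=(r-1)\frac{u^2}{\tau^2}\le0.
$$

The bounds (5) follow from $V_k\le r^{2k}V_0$. If $\eta<\eta^\star$, then (4) is strict at $r=1$, so it also holds for some $r<1$. ∎

## Appendix II: Proof of Theorem 2

Put $a=\eta\kappa$. Dividing the second coordinate by $L$ shows that $G(\eta)$ is similar to

$$
\begin{bmatrix}\sigma&0&0\\2&\sigma&0\\0&0&1-\eta/\kappa-a\end{bmatrix}+a\mathbf 1\mathbf 1^T.
$$

All entries of this sum are positive. By Perron's theorem, its spectral radius $r$ is an eigenvalue with a positive eigenvector $p$, which we scale to have sum $1$.

With $\tau=r-\sigma$, the first two rows read $\tau p_1=a$ and $\tau p_2=2p_1+a$. In particular $\tau>0$. Writing $\theta=p_1+p_2\in(0,1)$, these rows and the third give

$$
\theta=2a\Big(\frac1\tau+\frac1{\tau^2}\Big),\qquad r=1-\frac\eta\kappa+\frac{a\theta}{1-\theta}.
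$$

If $r\ge1$, the first identity gives $\theta\le2a(2-\sigma)/(1-\sigma)^2$ and the second gives $\theta\ge1/(1+\kappa^2)$. Together they force $\eta\ge\bar\eta$. Hence $r<1$. Moreover,

$$
r^2\ge2r-1>1-\frac{2\eta}\kappa+2a\theta>1-\frac{2\eta}\kappa+\frac{4\kappa^2\eta^2}{\tau^2}.
$$

Since $4\kappa^2\ge5-1/\kappa$ for $\kappa\ge1$, condition (4) holds strictly and Theorem 1 applies. ∎

## Appendix III: Proof of Proposition 1

Let $\phi=\sqrt{2(f-f(x^\star))/L}$, so that $\sqrt E=\phi(\bar x)$. Smoothness gives

$$
\phi(z+d)^2\le\phi(z)^2+\tfrac2L\langle\nabla f(z),d\rangle+\|d\|^2.
$$

Taking $d=-\nabla f(z)/L$ shows that $\|\nabla f\|\le L\phi$. It follows that $\phi(z+d)\le\phi(z)+\|d\|$ for all $d$.

**Consensus and gradient tracking errors.** Put $v=\nabla f(\bar x)$. Since $\|g-v\|\le Lc$, we have $\|\mathbf s-v\|\le L(c+t)$, and hence $u\le\eta\kappa(c+t+\sqrt E)$. Lemma 1 now gives the first two rows.

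**Optimality gap.** Let $P=\frac1N\sum_i(H_i^k)^{-1}$. The point $\bar x_+$ lies within $\eta\kappa(c+t)$ of $\bar x-\eta Pv$. So it suffices to show that $\phi(\bar x-\eta Pv)\le q\,\phi(\bar x)$, where $q=1-m$ and $m=\eta/\kappa$. This is the function-value rate of Taylor, Hendrickx and Glineur [11], in the variable metric form of [12, Theorem 2.1]. We include a proof.

The Hessian of $h(\zeta)=f((\eta P)^{1/2}\zeta)-f(x^\star)$ lies between $mI$ and $I$. In these coordinates the step is $\zeta'=\zeta-w$, with $w=\nabla h(\zeta)$. Integrating the Hessian along the step gives $w':=\nabla h(\zeta')=Bw$, with $B$ symmetric and $0\preceq B\preceq qI$. Thus $q\langle w',w\rangle$ and $q^2\|w\|^2$ are both at least $\|w'\|^2$. Strong convexity, and its consequence $\|w'\|^2\ge2m\,h(\zeta')$, give

$$
q^2\big(h(\zeta)-h(\zeta')\big)\ge q^2\langle w',w\rangle+\frac m2q^2\|w\|^2\ge\Big(q+\frac m2\Big)\|w'\|^2\ge(1-q^2)h(\zeta').
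$$

Hence $h(\zeta')\le q^2h(\zeta)$, as required. ∎

## Appendix IV: Proof of Theorem 3

Translate so that $x^\star=0$, and put $(H\mathbf a)_i=\nabla^2f_i(0)a_i$. Let $\delta=1-\sigma-2\eta$. By (6), $\delta>0$ and

$$
\delta^2\ge(1-\sigma)^2-4\eta(1-\sigma)\ge4\eta\kappa.
$$

**Step 1: Linearization.** Since (6) implies $\eta<\eta^\star$, the state $\xi_k=(\mathbf x_k,\tilde{\mathbf s}_k)$ tends to zero. Continuity of the Hessians at $0$ gives $\xi_{k+1}=A\xi_k+o(\|\xi_k\|)$, where the linear map $A$ is defined by

$$
H\mathbf y=\mathbf s=\tilde{\mathbf s}+\overline{H\mathbf x},\qquad\mathbf x_+=W\mathbf x-\eta\mathbf y,\qquad\tilde{\mathbf s}_+=W\tilde{\mathbf s}+\Pi H(\mathbf x_+-\mathbf x).
$$

For each $\varepsilon>0$, some induced norm of $A$ is below $\rho(A)+\varepsilon$. Hence $\limsup_k\|\xi_k\|^{1/k}\le\rho(A)$; this is Ostrowski's classical argument [13, Section 10.1]. It remains to show that $\rho(A)\le1-\eta$.

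Put $\mathbf z=\mathbf y-\mathbf x$. Then $A$ takes the form

$$
\begin{aligned}
\bar x_+&=(1-\eta)\bar x-\eta\bar z,\\
\tilde{\mathbf x}_+&=(W-\eta I)\tilde{\mathbf x}-\eta\tilde{\mathbf z},\\
\tilde{\mathbf s}_+&=(W-\eta I)\tilde{\mathbf s}+\Pi H(W-I)\tilde{\mathbf x}.
\end{aligned} \tag{12}
$$

The tuple $H\mathbf z=\tilde{\mathbf s}-\Pi H\mathbf x$ has mean zero. Therefore $\langle H\bar x,\mathbf z\rangle=0$ and $\langle H\mathbf z,\mathbf z\rangle=\langle\tilde{\mathbf s}-H\mathbf x,\tilde{\mathbf z}\rangle$. Combining these,

$$
\langle H\bar x,\bar z\rangle=\langle H\mathbf z,\mathbf z\rangle-\langle\tilde{\mathbf s}-H\tilde{\mathbf x},\tilde{\mathbf z}\rangle\ge\mu\|\mathbf z\|^2-L(c+t)\|\mathbf z\|. \tag{13}
$$

**Step 2: Eigenvalues.** The relations above remain valid for complex states, with $\langle\cdot,\cdot\rangle$ read as the real part of the Hermitian product. Suppose that $A\xi=\lambda\xi$ with $|\lambda|>1-\eta$. The last two lines of (12) give $\delta c\le\eta\|\mathbf z\|$ and $\delta t\le2c$. Hence

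$$
L(c+t)\le\frac{3L\eta}{\delta^2}\|\mathbf z\|\le\frac{3\mu}4\|\mathbf z\|,
$$

and (13) yields $\langle H\bar x,\bar z\rangle\ge\frac\mu4\|\mathbf z\|^2$. The first line of (12) now gives

$$
\begin{aligned}
\big(|\lambda|^2-(1-\eta)^2\big)\langle H\bar x,\bar x\rangle&=-2\eta(1-\eta)\langle H\bar x,\bar z\rangle+\eta^2\langle H\bar z,\bar z\rangle\\
&\le-\eta\mu\Big(\frac{1-\eta}2-\eta\kappa\Big)\|\mathbf z\|^2.
\end{aligned}
$$

Since $\eta\kappa\le\delta^2/4\le(1-\eta)/4$, this forces $\bar x=0$ and $\mathbf z=0$. Then $c=t=0$, so $\xi=0$. Thus $\rho(A)\le1-\eta$. ∎
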